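# A Short Proof of the Dichotomy for Generalized Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Kenig and Suciu proved that computing the probability of an unsafe Boolean union of conjunctive queries (UCQ) is #P-hard, under polynomial-time Turing reductions, even when all tuple probabilities lie in $\{0,c,1\}$ for a fixed $c\in(0,1)$. We give a short proof of this theorem. One reduction handles relations of all arities, with no passage to bipartite, final or forbidden queries. The only hardness result it uses is that of counting independent sets in bipartite graphs, so it also reproves the Dalvi–Suciu dichotomy. We also exhibit an unsafe UCQ that is tractable when all probabilities lie in $\{0,1/2\}$. Thus the probability $1$ cannot be dropped from the theorem unless $\mathrm{FP}=\#\mathrm{P}$.

## 1 Introduction

Let $Q$ be a Boolean union of conjunctive queries. In the *generalized model counting problem* for $Q$, the input is a database with some tuples marked as mandatory. The output is the number of its subsets that contain the marked tuples and satisfy $Q$. Up to a power of two, this is the probability of $Q$ on a tuple-independent database (TID) with probabilities in $\{0,1/2,1\}$.

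For arbitrary rational probabilities, Dalvi and Suciu [4] divided UCQs into *safe* queries, which are in PTIME, and *unsafe* queries, which are #P-hard. Kenig and Suciu [6, Theorem 2.2] showed that unsafe queries stay #P-hard with probabilities in $\{0,c,1\}$, for any fixed $c\in(0,1)$. This paper gives a new proof of their theorem.

### 1.1 What Is Simplified

The proof in [6], the only one we know of, has two halves. The first imports Sections 6 and 7 of [4], which rewrite an unsafe query into one with only unary and binary relations. The second simplifies these queries further and treats two types of them by separate reductions. It uses eigenvalues of transfer matrices and a Jacobian criterion. For Type II it also needs a structure theory of forbidden queries and migrating variables.

We use neither half. We follow the evaluation algorithm until it gets stuck, which happens at a disjunction of connected queries that has no *separator*, and we prove that query hard as it stands. Besides the theorem of Provan and Ball [8], we need only textbook facts: unique factorization of polynomials, Vandermonde matrices, and the connectivity of the graph of a convex polytope.

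### 1.2 Chains and Colors

The proof rests on two observations.

First, if there is no separator, then copies of the disjuncts can be glued along tuples into a *chain* whose ends are far apart. Gluing may create many unintended matches, but we never have to control them. Each copy is still a minimal model of the query, and this alone makes the probability polynomial of the chain irreducible.

Second, placing the chain on each edge of a bipartite graph turns the probability into a signed sum over vertex colorings. Irreducibility gives an edge matrix of rank at least two. The colors turn out to be the vertices of a convex polytope, and interpolation restricts the sum to the two ends of any edge of that polytope. Since the graph of a polytope is connected, some such restriction keeps rank two, and it counts independent sets.

### 1.3 Ideas Taken from Earlier Work

Ranking, separators, and inclusion–exclusion with cancellations come from [4]. So does the plan of placing blocks on a bipartite graph and applying Möbius inversion at their end points.

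From [6] we take the link between connected lineages, irreducible polynomials and nonzero determinants. We also take the observation that three values suffice to avoid the roots of a polynomial of degree two in each variable. We prove the versions that we need.

Varying the number of parallel and pendant gadgets, as in [1, 6], is an instance of Valiant's interpolation method [9]. Lemma 2.3 applies Dedekind's independence of characters, which is used for a similar purpose in [2]. The types in Lemma 3.2 are a simple case of Feferman–Vaught composition [7]. Rank two is the familiar source of hardness for nonnegative partition functions [3], but our weights have signs and we do not use that theorem.

### 1.4 Organization

Section 2 states the theorem and reduces it to queries without a separator. Section 3 proves these queries hard, which completes the proof. Section 4 is a supplement on ordinary model counting.

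## 2 Problem Statement

An *instance* is a finite set of tuples $R(a_1,\dots,a_k)$, where $k=0$ is allowed. We identify a Boolean conjunctive query with its set of atoms, and so also view it as an instance. A *match* is a homomorphism from it to an instance that fixes its constants. A UCQ is a finite disjunction of conjunctive queries.

A TID $\Delta$ is an instance with a probability on each tuple; tuples not listed have probability $0$. Its random *world* keeps each tuple independently with the given probability. We write
$$Z_\Delta(Q)=\Pr(\text{the world of }\Delta\text{ does not satisfy }Q).$$

For fixed $Q$, the problem $\mathrm{PQE}(Q)$ is to compute $1-Z_\Delta(Q)$ from a TID with rational probabilities. For fixed $c\in(0,1)$, the problem $\mathrm{GFOMC}_c(Q)$ asks the same for probabilities in $\{0,c,1\}$. If $c$ is irrational, numbers are represented exactly in the field $\mathbb Q(c)$; our reductions use only field operations and equality tests. Hardness and the symbol $\le$ refer to polynomial-time Turing reductions. Brackets $[\,\cdot\,]$ denote the $0/1$ indicator of a statement.

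Safety is defined by three operations.

**Ranking.** An instance is *ranked* if its elements can be given rational ranks that increase strictly along every tuple. A UCQ is ranked if it has no constants and each disjunct is ranked.

Let $Q$ be any UCQ and $C$ its set of constants, and order the elements outside $C$. Encode an $R$-tuple as $R_\pi(b_1,\dots,b_k)$. Here $b_1<\dots<b_k$ are its distinct entries outside $C$, and the pattern $\pi$ records which index or constant occupies each position. This is a bijection from the old tuples to the increasing new tuples.

For every disjunct $q$, with $n$ variables say, and every map $\theta$ from its variables to $C\cup\{z_1<\dots<z_n\}$, take the encoding of $\theta(q)$. The disjunction of these encodings is a ranked query $Q^{\rm rk}$.

A match of $q$ factors as some $\theta$ followed by an increasing map. Conversely, a match of an encoded $\theta(q)$ decodes to a match of $q$. So an instance satisfies $Q$ iff its encoding satisfies $Q^{\rm rk}$. Every ranked instance is an encoding, for a suitable order. Hence both problems for $Q$ are equivalent to the same problems for $Q^{\rm rk}$ on ranked TIDs. *From now on, the two problems for a ranked query take only ranked TIDs as input.*

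**Expansion.** A nonempty set of tuples is *connected* if any two of them are joined by a sequence in which consecutive tuples share an element. A *disjunctive query* is a ranked, possibly empty, disjunction of connected conjunctive queries.

We always write a disjunctive query so that *every disjunct is a minimal model*, meaning that no proper subset of it satisfies the query. To arrange this, replace each disjunct by a minimal subset that satisfies the query. This preserves equivalence. The subset is the image of a match, so it is connected.

For a ranked query $Q$, the indicator $[\neg Q]$ is a function of the indicators $[\neg q]$, where $q$ ranges over the connected components of the disjuncts. It is therefore a multilinear polynomial in them with integer coefficients. Each monomial is the indicator of the negation of a disjunctive query. Collecting equivalent queries gives
$$[\neg Q]=\sum_{i=1}^n m_i\,[\neg Q_i], \tag{1}$$
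where all $m_i\ne0$ and the $Q_i$ are pairwise inequivalent disjunctive queries. We fix such an expansion for each $Q$ and call the $Q_i$ its *terms*.

**Separators.** A *separator* of a disjunctive query $Q$ chooses one position in each of its relation symbols of positive arity. Within each disjunct, all atoms must have the same variable at their chosen positions. Given a separator, form $Q^-$ by dropping the nullary disjuncts and deleting the chosen position from all other atoms.

**Definition 2.1.** A ranked query is *safe* if each of its terms $Q_i$ either has no variables, or has a separator for which $Q_i^-$ is safe. The recursion ends because the maximum arity decreases. An input UCQ $Q$ is *safe* if this test accepts $Q^{\rm rk}$, and *unsafe* otherwise.

This is the lifted inference procedure of [4] (see also [5]), written as one recursion. Remark 2.6 discusses other formulations.

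**Theorem 2.2.** *Fix a Boolean UCQ $Q$ and a constant $c\in(0,1)$. If $Q$ is safe, then $\mathrm{PQE}(Q)$ is in PTIME. If $Q$ is unsafe, then $\mathrm{GFOMC}_c(Q)$ is #P-hard. In particular, $\mathrm{GFOMC}_c(Q)$ is #P-hard whenever $\mathrm{PQE}(Q)$ is.*

We first check that hardness travels back through both steps of the recursion.

**Lemma 2.3.** *Every term $Q_i$ of a ranked query $Q$ satisfies $\mathrm{GFOMC}_c(Q_i)\le\mathrm{GFOMC}_c(Q)$.*

*Proof.* For a ranked instance $W$, let $\chi_i(W)=[W\not\models Q_i]$. The disjuncts of $Q_i$ are connected, so $\chi_i(W\cup W')=\chi_i(W)\chi_i(W')$ when $W$ and $W'$ share no element. The $\chi_i$ are distinct, since two inequivalent queries differ on a disjunct of one of them.

The $\chi_i$ are also linearly independent. Otherwise take a shortest nontrivial relation $\sum a_i\chi_i=0$. Since $\chi_i(\emptyset)=1$, it has at least two nonzero coefficients, say $a_1$ and $a_2$. Choose $W$ with $\chi_1(W)\ne\chi_2(W)$. Then $\sum a_i(\chi_i(W)-\chi_1(W))\chi_i=0$ is a shorter nontrivial relation.

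So there are fixed ranked instances $W_1,\dots,W_n$ for which the matrix $(\chi_i(W_j))$ is invertible. Given $\Delta$, add a copy of $W_j$ on fresh elements and give all its tuples probability $1$. By (1), the oracle yields $\sum_i m_i\chi_i(W_j)Z_\Delta(Q_i)$. These $n$ values determine every $Z_\Delta(Q_i)$. ∎

**Lemma 2.4.** *If a disjunctive query $Q$ has a separator, then $\mathrm{PQE}(Q)\le\mathrm{PQE}(Q^-)$ and $\mathrm{GFOMC}_c(Q^-)\le\mathrm{GFOMC}_c(Q)$.*

*Proof.* Let $\Delta_a$ consist of the tuples of $\Delta$ that have $a$ at the chosen position, with that position deleted. These TIDs are ranked and independent. Thus $Z_\Delta(Q)$ equals $\prod_a Z_{\Delta_a}(Q^-)$ times the probability that all nullary disjuncts are false. This is the first reduction.

For the second, take a ranked TID for $Q^-$. Create a new element $a$, and two copies $b^-,b^+$ of every old element $b$. If $i$ is the chosen position of $R$, replace each tuple $R(b_1,\dots,b_k)$ by
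$$R(b_1^-,\dots,b_{i-1}^-,a,b_i^+,\dots,b_k^+),$$
with the same probability. The result is ranked: put all the $b^-$ below $a$ and all the $b^+$ above it.

Erasing $a$ and the signs turns a match of $Q$ into a match of $Q^-$. Conversely, a match of $Q^-$ lifts to a match of $Q$. Send the deleted variable to $a$, the variables of lower rank to minus copies, and those of higher rank to plus copies. So the two probabilities are equal. ∎

Section 3 proves the remaining case.

**Theorem 2.5.** *If a disjunctive query $Q$ has no separator, then $\mathrm{GFOMC}_c(Q)$ is #P-hard on ranked TIDs.*

*Proof of Theorem 2.2.* Pass to $Q^{\rm rk}$ and use induction on the maximum arity. A safe query is evaluated by (1) and the first reduction of Lemma 2.4; terms without variables are trivial.

An unsafe query has a term $Q_i$ that either has no separator, or has one with $Q_i^-$ unsafe. In the first case $Q_i$ is hard by Theorem 2.5. In the second it is hard by induction and Lemma 2.4. Lemma 2.3 transfers the hardness to the query.

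For the last assertion, suppose that $\mathrm{PQE}(Q)$ is #P-hard. If $Q$ is unsafe, we are done. If it is safe, then all of #P is computable in polynomial time, and every problem is #P-hard. ∎

**Remark 2.6.** The usual algorithm has two more rules, which split a conjunction or a disjunction over disjoint vocabularies. The same induction covers them: one part reduces to the whole by making the other part true, respectively false, with probabilities $1$ and $0$. More generally, the last assertion of Theorem 2.2 applies to every formulation of safety for which the dichotomy of [4] holds, including the one used in [6].

## 3 Hardness of Queries without a Separator

Fix a disjunctive query $Q$ without a separator. Our TIDs will contain no nullary tuples, so we ignore nullary disjuncts. We reduce from #PP2CNF, which is the problem of counting the independent sets of a bipartite graph $G=(U,V,E)$. It is #P-hard by Provan and Ball [8].

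Section 3.1 expresses the probability on a TID built from $G$ as a sum over colorings. Section 3.2 gives the reduction under one condition on the building block. Section 3.3 constructs a block that meets the condition.

We will glue ranked instances along lists of elements of increasing rank. The result is ranked, because the ranks of one instance can be moved by an increasing bijection of $\mathbb Q$ until they agree on the shared list.

### 3.1 The Block TID

**Definition 3.1.** A *block* is a ranked instance $K$ without nullary tuples, together with two disjoint lists $\bar u,\bar v$ of $r\ge1$ elements, each of increasing rank. Every connected subset of $K$ that meets both lists must have more tuples than any disjunct of $Q$.

Write $K=K_{\rm left}\cup B\cup K_{\rm right}$. Here $K_{\rm left}$ consists of the tuples whose elements all lie in $\bar u$, and $K_{\rm right}$ of those whose elements all lie in $\bar v$. The set $B$ is the rest. Each tuple $t\in K$ has a probability $x_t$, which for now is a variable.

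A *branch* is a ranked instance with $r$ distinguished *roots* of increasing rank, in which every tuple contains a non-root. Branches are taken up to isomorphism. Every subset of $B$ is a branch when rooted at $\bar u$, and also when rooted at $\bar v$.

A *block TID* over $G$ gives each vertex a *port*, which is a list of $r$ fresh elements. It consists of the following *pieces*:

- a copy of $K_{\rm left}$ on the port of each $u\in U$, and a copy of $K_{\rm right}$ on the port of each $v\in V$;
- $\ell\ge1$ copies of $B$ between the ports of $u$ and $v$, for each edge $uv$;
- any number of extra branches, with their own probabilities, each rooted at a port.

Distinct pieces share only port elements, and they share no tuple. A block TID is ranked: copies of elements of $K$ keep their ranks, and the extra branches are then glued on.

**Lemma 3.2.** *There is a finite set $\Gamma$ of "colors", each a nonempty class of branches closed under deleting tuples. For each $\alpha\in\Gamma$ there are multilinear polynomials $\mu_\alpha$ in the variables of $K_{\rm left}$ and $\nu_\alpha$ in those of $K_{\rm right}$, such that every block TID $\Delta$ satisfies*
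$$Z_\Delta(Q)=\sum_{\sigma:U\cup V\to\Gamma}\ \prod_{u\in U}\mu_{\sigma(u)}\prod_{v\in V}\nu_{\sigma(v)}\prod_{uv\in E}M_{\sigma(u)\sigma(v)}^{\,\ell}\prod_{(A,w)}g_A(\sigma(w)). \tag{2}$$
*The last product ranges over the extra branches $A$ and their vertices $w$. The number $g_A(\alpha)$ is the probability that the world of $A$ lies in $\alpha$. The entry $M_{\alpha\beta}$ is the probability that the world of $B$ lies in $\alpha$ when rooted at $\bar u$, and in $\beta$ when rooted at $\bar v$.*

*Proof.* Take a disjunct and replace some of its variables, possibly none, by root symbols $z_1,\dots,z_r$. Split the result into components, where atoms are joined only through the remaining variables. Call these components *fragments*; there are finitely many in all. A set of fragments is *bad* if it contains all the components from one such replacement.

The *type* of a rooted instance is the set of fragments that have a match in it sending each $z_i$ to the $i$th root. Fix a world of $\Delta$. Let $\mathcal T_w$ be the union of the types, in this world, of the pieces attached at $w$, rooted at the port of $w$. We claim that the world satisfies $Q$ iff some $\mathcal T_w$ is bad.

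If $\mathcal T_w$ is bad, the matches of the components combine into a match of a disjunct.

Conversely, take a match of a disjunct. Its image is connected. It meets at most one port, since a shortest sequence of its tuples joining two distinct ports would lie in one copy of $B$, contrary to Definition 3.1. There are two cases.

- If the image meets no port, it lies in one piece. The whole disjunct then belongs to the type of that piece.
- If it meets the port of $w$, replace the variables sent there by the corresponding root symbols. Each component is sent into a single piece, because an element outside the ports belongs to only one piece. Each component contains a root symbol, so that piece is attached at $w$.

In both cases some $\mathcal T_w$ is bad, which proves the claim.

By Möbius inversion on subsets, there are integers $m_{\mathcal S}$ such that, for every set $\mathcal T$ of fragments,
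$$[\mathcal T\text{ is not bad}]=\sum_{\mathcal S}m_{\mathcal S}\,[\mathcal T\subseteq\mathcal S].$$
Apply this to each $\mathcal T_w$, multiply over all $w$, and take expectations. The indicator $[\mathcal T_w\subseteq\mathcal S]$ is a product over the pieces at $w$, and the pieces are independent. So each summand factors over the pieces.

Let $\alpha_{\mathcal S}$ be the class of branches whose type is contained in $\mathcal S$. It contains the empty branch and is closed under deletion. Let $\Gamma$ be the set of distinct classes $\alpha_{\mathcal S}$. Grouping the sets $\mathcal S$ by their class gives (2), with
$$\mu_\alpha=\sum_{\mathcal S:\ \alpha_{\mathcal S}=\alpha}m_{\mathcal S}\,\Pr(\text{the type of the world of }K_{\rm left}\text{ is contained in }\mathcal S),$$
and with $\nu_\alpha$ defined likewise from $K_{\rm right}$. ∎

### 3.2 The Reduction from #PP2CNF

**Theorem 3.3.** *Suppose that some block, with probabilities in $\{0,c,1\}$, has colors $\alpha,\alpha',\beta,\beta'$ such that*
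$$\mu_\alpha\,\mu_{\alpha'}\,\nu_\beta\,\nu_{\beta'}\,\bigl(M_{\alpha\beta}M_{\alpha'\beta'}-M_{\alpha\beta'}M_{\alpha'\beta}\bigr)\ne0. \tag{3}$$
*Then $\#\mathrm{PP2CNF}\le\mathrm{GFOMC}_c(Q)$.*

We first discard the colors that contribute nothing. Let $B_1$ be the set of tuples of $B$ with probability $1$. It is the smallest world of $B$ that has positive probability. Since colors are closed under deletion, $M_{\alpha\beta}>0$ iff $(B_1,\bar u)\in\alpha$ and $(B_1,\bar v)\in\beta$. Put
$$I=\{\alpha:\mu_\alpha\ne0,\ (B_1,\bar u)\in\alpha\},\qquad J=\{\beta:\nu_\beta\ne0,\ (B_1,\bar v)\in\beta\}.$$
On $I\times J$ the matrix $M$ is positive, and by (3) it has rank at least two.

We may assume that $G$ has no isolated vertices, since each one just doubles the count. Then only colorings with $\sigma(U)\subseteq I$ and $\sigma(V)\subseteq J$ contribute to (2), and we consider only these.

Next we select two colors on each side. For every ordered pair of colors with $\alpha\not\subseteq\beta$, choose a branch in $\alpha\setminus\beta$. Call the chosen branches $A_1,\dots,A_d$, give all their tuples probability $c$, and write $g_i=g_{A_i}$. Then $0<g_i(\alpha)\le1$, and $g_i(\alpha)=1$ iff $A_i\in\alpha$. Define
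$$\mathbf p(\alpha)=(\log g_1(\alpha),\dots,\log g_d(\alpha))\in\mathbb R^d.$$
The logarithms appear only in the analysis.

**Lemma 3.4.** *No point $\mathbf p(\alpha)$ is a convex combination of the points of other colors.*

*Proof.* Write $\mathbf p(\alpha)$ as a convex combination of points $\mathbf p(\beta)$ with positive coefficients. If $A_i\in\alpha$, then the $i$th coordinate of $\mathbf p(\alpha)$ is $0$. All coordinates are at most $0$, so $A_i\in\beta$ for every $\beta$ in the combination.

By the choice of the $A_i$, every such $\beta$ therefore contains $\alpha$. This gives $\mathbf p(\beta)\ge\mathbf p(\alpha)$ in each coordinate. These points average to $\mathbf p(\alpha)$, so they all equal it. Then $\alpha$ and $\beta$ contain the same $A_i$, and hence $\beta=\alpha$. ∎

So the colors in $I$ correspond bijectively to the vertices of the polytope $\operatorname{conv}\mathbf p(I)$, and likewise for $J$. The vertices and edges of a convex polytope form a connected graph [10, Chapter 3].

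The rows of $M$ on $I\times J$ are not all proportional. Hence some *adjacent* $\alpha_0,\alpha_1\in I$ have rows that are not proportional. The ratio $M_{\alpha_0\beta}/M_{\alpha_1\beta}$ is then not constant on $J$, so it differs at some *adjacent* $\beta_0,\beta_1\in J$. Writing $M_{ij}$ for $M_{\alpha_i\beta_j}$, we have
$$\rho=\frac{M_{00}M_{11}}{M_{01}M_{10}}>0,\qquad \rho\ne1.$$
All these choices are independent of $G$.

*Proof of Theorem 3.3.* Give each vertex $w$ the multiplicity $n_w=|E|+1+\deg(w)$. For a set $X$ of vertices on one side, let $n(X)$ and $\deg(X)$ be the corresponding sums. Dividing $n(X)$ by $|E|+1$ gives quotient $|X|$ and remainder $\deg(X)$.

*Interpolation.* The *weight* of a coloring $\sigma$ is the nonzero number $\prod_u\mu_{\sigma(u)}\prod_v\nu_{\sigma(v)}$. Its *signature* is the vector $\xi=(\xi_0,\dots,\xi_{2d})$ given, for $1\le i\le d$, by
$$\xi_0=\prod_{uv\in E}M_{\sigma(u)\sigma(v)},\qquad \xi_i=\prod_{u\in U}g_i(\sigma(u))^{n_u},\qquad \xi_{d+i}=\prod_{v\in V}g_i(\sigma(v))^{n_v}.$$
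Let $\Omega(\xi)$ be the total weight of the colorings with signature $\xi$.

For positive integers $\mathbf k=(k_0,\dots,k_{2d})$, build a block TID $\Delta_{\mathbf k}$ with $\ell=k_0$. Attach $n_uk_i$ copies of $A_i$ at each $u\in U$, and $n_vk_{d+i}$ copies at each $v\in V$. All probabilities lie in $\{0,c,1\}$, and (2) becomes
$$Z_{\Delta_{\mathbf k}}(Q)=\sum_\xi\Omega(\xi)\prod_{j=0}^{2d}\xi_j^{k_j}.$$

Each $\xi_j$ is a product of at most $n(U)+n(V)$ factors from a fixed finite set of positive numbers. The set $\Lambda$ of all such products has polynomial size and can be listed in polynomial time.

Call the oracle for all $\mathbf k\in\{1,\dots,|\Lambda|\}^{2d+1}$. This gives a linear system in the unknowns $\Omega(\xi)$, $\xi\in\Lambda^{2d+1}$. Its matrix is a Kronecker power of the invertible Vandermonde matrix $(\lambda^k)_{k,\lambda}$. So we obtain every $\Omega(\xi)$ in polynomial time. Outside $\Lambda^{2d+1}$ the function $\Omega$ is zero.

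*Reading off the answer.* For $X\subseteq U$ and $Y\subseteq V$, let $\sigma_{XY}$ be the coloring with $\alpha_1$ on $X$, $\alpha_0$ on $U\setminus X$, $\beta_1$ on $Y$, and $\beta_0$ on $V\setminus Y$. Let $e$ be the number of edges between $X$ and $Y$. The signature of $\sigma_{XY}$ satisfies
$$\xi_0=M_{00}^{|E|}\Bigl(\frac{M_{10}}{M_{00}}\Bigr)^{\deg(X)}\Bigl(\frac{M_{01}}{M_{00}}\Bigr)^{\deg(Y)}\rho^{\,e}, \tag{4}$$
$$(\log\xi_1,\dots,\log\xi_d)=(n(U)-n(X))\,\mathbf p(\alpha_0)+n(X)\,\mathbf p(\alpha_1), \tag{5}$$
and the analogue of (5) for $V$.

So the signature and the weight of $\sigma_{XY}$ are explicit functions $\xi(a,b,e)$ and $\omega(a,b)\ne0$ of $a=n(X)$, $b=n(Y)$ and $e$. Using quotients and remainders, the same formulas define these functions for all integers $0\le a\le n(U)$ and $0\le b\le n(V)$.

Now let $\sigma$ be *any* coloring with signature $\xi(a,b,0)$. By (5), the weighted average $\sum_u n_u\mathbf p(\sigma(u))/n(U)$ lies on the edge between $\mathbf p(\alpha_0)$ and $\mathbf p(\alpha_1)$. A positively weighted average of points of a polytope lies on a face only if all the points do. Thus $\sigma$ uses only $\alpha_0,\alpha_1$ on $U$, and likewise only $\beta_0,\beta_1$ on $V$.

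Hence $\sigma=\sigma_{XY}$ for some $X,Y$. Equation (5) and its analogue give $n(X)=a$ and $n(Y)=b$. Equation (4) then gives $\rho^e=1$, so $e=0$.

The colorings with signature $\xi(a,b,0)$ therefore correspond exactly to the independent sets $X\cup Y$ with $n(X)=a$ and $n(Y)=b$. Each has weight $\omega(a,b)$. The number of independent sets of $G$ is
$$\sum_{a,b}\frac{\Omega(\xi(a,b,0))}{\omega(a,b)}.\qquad∎$$

### 3.3 Designing the Block

A *link* from a symbol $R$ to a symbol $S$ is a copy of a disjunct of $Q$ with a chosen $R$-atom, its *entry*, and a chosen $S$-atom, its *exit*. The two atoms may coincide.

A *chain* is built from a nonempty sequence of disjoint links in which each exit has the same symbol as the next entry. We identify these two atoms position by position. No atom repeats a variable, so every link embeds in the chain, and the chain is ranked.

A chain from $R$ to $S$ defines a partial map $f$ from the positions of $R$ to those of $S$. We set $f(i)=j$ if the $i$th element of the first entry is the $j$th element of the last exit. This map is strictly increasing. Concatenating chains composes their maps, and reversing a chain inverts its map.

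**Lemma 3.5.** *Some chain from a symbol $R$ of positive arity to itself has the empty map.*

*Proof.* Suppose not. We construct a separator, treating each class of symbols joined by chains in turn.

Fix a symbol $R$ in the class. Among the chains from $R$ to $R$, choose one whose map $f$ has a domain $D$ of least size. By assumption $D\ne\emptyset$. The domain of $f\circ f$ is contained in $D$, so it equals $D$, and thus $f(D)\subseteq D$. A strictly increasing map from a finite set to itself is the identity, so $f$ is the identity on $D$.

Let $g$ be the map of any chain from $R$ to $R$. The domain of $f\circ g\circ f$ must also be $D$. So $g$ maps $D$ into itself, and it too is the identity on $D$.

Fix $i\in D$. If $g$ and $h$ are the maps of two chains from $R$ to $S$, then $h^{-1}\circ g$ fixes $i$. Hence $g(i)$ and $h(i)$ are defined and equal. Choose this position for $S$.

Any two atoms of a disjunct form a link. Appending it to a chain from $R$ shows that they have the same variable at their chosen positions. So $Q$ has a separator, a contradiction. ∎

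**Example 3.6.** For $Q=\exists x\exists y\,\bigl((R(x)\wedge S(x,y))\vee(S(x,y)\wedge T(y))\bigr)$, four links give the chain $R(u),S(u,a),T(a),S(v,a),R(v)$. Its map is empty because $u\ne v$.

Let $L$ exceed the number of atoms in every disjunct. Let $K$ be the concatenation of $L$ copies of the chain of Lemma 3.5, with first entry $s=R(\bar u)$ and last exit $s'=R(\bar v)$.

Because the map is empty, only consecutive copies share elements. Also $\bar u$ meets only the first copy, and $\bar v$ only the last. A connected subset of $K$ that meets both lists therefore has at least $L$ tuples. So $K$ is a block, with $s\in K_{\rm left}$ and $s'\in K_{\rm right}$.

Let $y=Z_K(Q)$, a multilinear polynomial in the variables $x_t$, $t\in K$.

**Lemma 3.7.** *The polynomial $y$ is irreducible over $\mathbb R$ and depends on every variable.*

*Proof.* For $W\subseteq K$, let $y(W)$ be the value of $y$ at the indicator vector of $W$. Then $y(W)=[W\not\models Q]$. Each link is a minimal model, so $y$ is $0$ on the link and $1$ on all its proper subsets. Every tuple lies in a link, so $y$ depends on every variable.

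Suppose that $y=gh$. Since $y$ is multilinear, there is a partition $K=K'\cup K''$ such that $g$ uses only variables of $K'$ and $h$ only variables of $K''$. As $y(\emptyset)=1$, it follows that
$$y(W)=y(W\cap K')\,y(W\cap K'').$$
If $W$ is a link, one factor on the right is $0$, so $W\subseteq K'$ or $W\subseteq K''$. Consecutive links share a tuple, so all links lie in the same part. Thus $g$ or $h$ is constant. ∎

**Lemma 3.8.** *The tuples of $K$ can be given probabilities in $\{0,c,1\}$ so that (3) holds for some four colors.*

*Proof.* Apply (2) to a single edge, with $\ell=1$ and no extra branches. This gives
$$y=\sum_{\alpha,\beta}\mu_\alpha M_{\alpha\beta}\nu_\beta.$$
Fix $\alpha,\beta$ whose summand is a nonzero polynomial. Suppose that the left side of (3) is the zero polynomial for all $\alpha',\beta'$. Cancel $\mu_\alpha\nu_\beta$ and sum over $\alpha',\beta'$ to get
$$y\,M_{\alpha\beta}=\Bigl(\sum_{\alpha'}\mu_{\alpha'}M_{\alpha'\beta}\Bigr)\Bigl(\sum_{\beta'}M_{\alpha\beta'}\nu_{\beta'}\Bigr).$$
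The left side is nonzero, so both factors on the right are nonzero. The first does not contain $x_{s'}$, and the second does not contain $x_s$. Since $y$ contains both variables, it divides neither factor. This contradicts irreducibility.

So the left side of (3) is a nonzero polynomial for some $\alpha',\beta'$. The polynomials $\mu$, $M$ and $\nu$ are multilinear in three disjoint sets of variables, so it has degree at most two in each variable. At most two values of any one variable can therefore make it vanish identically. Substitute values from $\{0,c,1\}$ one variable at a time, keeping the polynomial nonzero. ∎

Lemma 3.8 and Theorem 3.3 prove Theorem 2.5. The proof of Theorem 2.2 is complete.

## 4 Standard Model Counting

Model counting corresponds to probabilities in $\{0,1/2\}$. Kenig and Suciu prove it hard for *final queries of Type I*, and ask whether it is hard for all unsafe UCQs. We recover their result from Section 3.2, and then answer the question.

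A Type I query has the form $\exists x\exists y\,\varphi$, where $\varphi$ is an irredundant monotone DNF over $R(x),S_1(x,y),\dots,S_p(x,y),T(y)$. Each disjunct contains some $S_j$, and none contains both $R$ and $T$. A DNF *connects* $R$ and $T$ if a sequence of its minimal disjuncts, consecutive ones sharing an atom, leads from $R$ to $T$. For a final query, $\varphi$ connects $R$ and $T$, but no restriction $\varphi[S_j:=0]$ or $\varphi[S_j:=1]$ does.

**Proposition 4.1** ([6]). *Every final query of Type I is #P-hard with probabilities in $\{0,c\}$.*

*Proof.* The determinant argument is that of [6]. Let $N_{ab}=\Pr(\neg\varphi\mid R=a,T=b)$, a polynomial in the probabilities $x_j$ of the $S_j$.

All disjuncts of $\varphi$ are joined through shared atoms. Otherwise we could set an $S_j$ outside the component of $R$ to $0$ and still connect $R$ and $T$. So $y=\Pr(\neg\varphi)$ is irreducible, by the proof of Lemma 3.7. If $\det N$ were the zero polynomial, we would have $y\,N_{00}=y[x_T:=0]\cdot y[x_R:=0]$, which is impossible as in Lemma 3.8.

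Setting any $x_j$ to $0$ or $1$ disconnects $R$ from $T$, so $N$ then has rank at most one. Since $\det N$ has degree at most two in each variable, it is a nonzero constant times $\prod_jx_j(1-x_j)$. It is therefore nonzero when all $x_j=c$.

Take the tuples $R(u),R(v),T(e)$ and all $S_j(u,e),S_j(v,e)$, each with probability $c$, in place of $K$. Every match involves a single pair of elements. So (2) holds directly, by conditioning on the $R$-tuples at the ports. There are two colors: the branches that falsify the query, with weight $1-c$, and those that still do so when $R$ is added at the root, with weight $c$.

The matrix $M=N\operatorname{diag}(1-c,c)N^{\mathsf T}$ is invertible, so (3) holds. The reduction of Section 3.2 needs only (2) and (3), and it adds only tuples of probability $c$. ∎

For the question, consider the following query, in which $S_j$ stands for $S_j(x,y)$ and juxtaposition denotes conjunction:
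$$Q^*=\exists x\exists y\,\bigl(R(x)S_1S_2\ \vee\ S_0S_1S_3\ \vee\ S_0S_2S_4\ \vee\ S_3S_4T(y)\bigr).$$

**Proposition 4.2.** *The query $Q^*$ is unsafe, but its probability is computable in polynomial time on TIDs with probabilities in $\{0,1/2\}$.*

*Proof.* The ranked form of $Q^*$ is disjunctive, and its disjuncts are minimal models. Consider those that come from the order $x<y$. The first forces a separator to choose the position of $x$ in $S_1$. The second passes this choice to $S_3$. The fourth forces the position of $y$ in $S_3$. So there is no separator.

To evaluate $Q^*$, condition on all $R$- and $T$-tuples. The pairs $(a,b)$ become independent. Let $N^{ab}(i,j)$ be the probability that no disjunct holds at $(a,b)$, given $R(a)=i$ and $T(b)=j$. We claim that $N^{ab}(i,j)=f_{ab}(i)\,h_{ab}(j)$ for some functions $f_{ab}$ and $h_{ab}$.

- If $S_1$ or $S_2$ has probability $0$ at $(a,b)$, then $N^{ab}$ does not depend on $i$.
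- If $S_3$ or $S_4$ has probability $0$, it does not depend on $j$.
- If $S_0$ has probability $0$, the two remaining disjuncts use different tuples and are independent.
- Otherwise all five tuples have probability $1/2$. Counting the worlds without and with $S_0$ gives
$$32\,N^{ab}=\begin{pmatrix}16&12\\12&9\end{pmatrix}+\begin{pmatrix}9&8\\8&7\end{pmatrix}=\begin{pmatrix}5\\4\end{pmatrix}\begin{pmatrix}5&4\end{pmatrix}.$$

This proves the claim. The unary tuples are independent, so
$$Z_\Delta(Q^*)=\prod_a\mathbb E\Bigl[\prod_bf_{ab}(R(a))\Bigr]\cdot\prod_b\mathbb E\Bigl[\prod_ah_{ab}(T(b))\Bigr].$$
Each expectation has two summands. ∎

## 5 Conclusions

For a disjunctive query, the absence of a separator yields a long chain of minimal models. That chain alone gives #P-hardness with probabilities in $\{0,c,1\}$, and the dichotomies of Kenig–Suciu and Dalvi–Suciu follow by induction on the arity. By Proposition 4.2, unless $\mathrm{FP}=\#\mathrm{P}$, model counting is tractable for strictly more UCQs than the safe ones. We leave their classification open.
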